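\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\Call}{\mathcal{C}}
\newcommand{\Crev}{\mathcal{C}_{\mathrm{rev}}}

\begin{document}

\title{The exact price of batching in Markov chain Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Batch means estimators of the asymptotic covariance matrix of a Markov chain are cheaper than spectral variance estimators, but more variable. This paper determines how much of the loss is unavoidable. For chains with a spectral gap, and separately for reversible ones, we find the minimax mean squared error, with its exact constant, for every computing budget $r\to\infty$. The budget may count stored linear summaries, products per entry after arbitrary preprocessing of each coordinate, or nonlinear arithmetic operations per entry. In dimension at least two, all three give the answer $(m/n)V(rm/n)$. Here $n$ is the run length, $m$ is an explicit multiple of $\log n$, and $V$ is the value of an extremal problem for band-limited functions, with $2+1/(4\kappa)\le V(\kappa)<2+1/\kappa$. The lower bounds use no hardness assumption. They are attained by batch means with trigonometric weights.
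\end{abstract}

\section{Introduction}

A Markov chain Monte Carlo (MCMC) estimate is of little use without a measure of its error. Let $\{X_t\}$ be a Harris ergodic chain with kernel $P$ and invariant distribution $F$, let $g$ take values in $\R^p$, and put $Y_t=g(X_t)$. The average $\bar Y_n$ estimates $\theta=\int g\,dF$, and under standard conditions
\[
\sqrt n(\bar Y_n-\theta)\xrightarrow{d}N_p(0,\Sigma),\qquad
\Sigma=\sum_{k\in\mathbb Z}\Gamma(k),\qquad \Gamma(k)=\Cov_F(Y_t,Y_{t+k}).
\]
Confidence regions, effective sample sizes and stopping rules all rest on an estimate of $\Sigma$ \citep{VFJ19}. When $p$ is large, the work of computing one is dominated by the number of $p\times p$ outer products it involves.

Savings in this work have usually been paid for in variance. Batch means (BM) has 1.5 times the variance of overlapping BM \citep{MS84,FJ10}, and partial overlap lies between the two \citep{W87}. \citet{LF18} introduced weighted BM estimators, which obtain the small bias of flat top lag windows \citep{PR95} at roughly the cost of BM. They found a variance 1.875 times that of the corresponding spectral variance (SV) estimator. Their construction led to the lugsail estimators now in use \citep{VF22,FK24}. For recursive estimators, a similar loss has been reduced step by step \citep{Wu09,CY17,LC22}.

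These results compare particular estimators. They do not say how accurate an estimator of a given cost can be, and the lower bounds we know of address other questions. \citet{GW91} showed that a fixed number of batch means cannot give consistency. Sharp constants for exponentially decaying autocovariances have been obtained in spectral density estimation without a cost constraint \citep[e.g.][]{E98}. Work on covariance estimation from sketches or subsamples gives orders of magnitude under other sampling schemes \citep{AKS18,ELMM20,HB20}.

This paper finds the whole tradeoff. For chains with a spectral gap, the smallest worst-case mean squared error available with budget $r$ is
\[
(1+o(1))\,\frac mn\,V\Big(\frac{rm}{n}\Big),
\]
where $m$ is an explicit multiple of $\log n$ and $V$ is a universal function. The same formula holds for three different meanings of the budget. None of them requires the estimator to be quadratic or to use a lag window, and one allows any arithmetic program with branching. Reversibility changes $m$ but not $V$.

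It follows that every budget of order $n/\log n$ carries a strictly positive loss, while any budget of larger order carries none. The unavoidable loss is much smaller than the factor 1.875. With the number of outer products in the formula of \citet{LF18}, one can have smaller worst-case error than the flat top SV estimator itself.

Section~\ref{sec:setup} recalls the existing estimators and defines budgets and risk. Section~\ref{sec:main} states the results and constructs optimal estimators. Section~\ref{sec:example} applies them to flat top estimators, and Section~\ref{sec:discussion} discusses their scope. The proofs are in the Appendix.

\section{Covariance matrix estimation}\label{sec:setup}

Cut the run into $a=\lfloor n/b\rfloor$ batches of length $b$, discarding any remainder. The BM estimator $\hat\Sigma_{bm}(b)$ is $b$ times the sample covariance matrix of the batch means. For even $b$, the flat top weighted BM estimator of \citet{LF18} is
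\begin{equation}\label{eq:wbm}
\hat\Sigma_w(b)=2\hat\Sigma_{bm}(b)-\hat\Sigma_{bm}(b/2).
\end{equation}
It is a function of $2a$ stored vectors. As written it has $3a$ outer products, and these can be rearranged into $2a$. The corresponding SV estimator weights the sample autocovariance at lag $k$ by $\min\{1,2(1-|k|/b)_+\}$. Even with a fast Fourier transform, it uses about $n$ outer products.

To compare estimators of any form, write $y^{(i)}\in\R^n$ for the $i$th coordinate series of $Y_1,\dots,Y_n$, and $y\in\R^{np}$ for all $p$ series stacked. An estimator is a Borel function of $y$. We consider three meanings of the statement that $\hat\Sigma$ has \emph{budget} $r$.

\begin{description}
\item[(S) Stored summaries.] $\hat\Sigma$ is a function of at most $rp$ linear functionals of $y$, chosen in advance.

\item[(P) Products.] Each entry has the form $\hat\Sigma_{ij}=\sum_{k=1}^r\phi_k(y^{(i)})\,\tilde\phi_k(y^{(j)})$, where $\phi_k,\tilde\phi_k$ are real Borel functions that may depend on $i$ and $j$.

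\item[(A) Arithmetic.] Each entry is computed by a finite branching program over the real numbers that is charged at most $r$ units on every input. The coordinates of $y$ start in registers, and affine combinations of registers with constant coefficients are free. It costs one unit to multiply or divide two registers, to apply any Borel function to one register, or to branch on the sign of one register.
\end{description}

Model (S) covers anything computed from $r$ stored batch means, as in \citet{GF16}, whatever their weights, lengths or overlaps. Model (P) treats all work on a single series as free, since it is done $p$ times rather than $p^2$ times. It includes, for example, the covariance-correlation estimator of \citet{BV24}. Model (A) extends the nonscalar cost of algebraic complexity theory \citep{BCS97}.

Fix $\rho\in(0,1)$ and $B>3$. Let $\Call$ be the class of pairs of a chain and a function $g$, on any state space, that satisfy the following assumption.

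\begin{assumption}\label{ass}
The chain is stationary and Harris ergodic, and $P$ has norm at most $\rho$ on the mean zero functions in $L^2(F)$. For every $i$, $\Sigma_{ii}>0$ and $\E(Y_1^{(i)}-\theta_i)^4\le B\,\Sigma_{ii}^2$.
\end{assumption}

Let $\Crev$ be the subclass in which the chain is reversible. Every stationary, reversible, geometrically ergodic chain with finite fourth moments and $\Sigma_{ii}>0$ belongs to $\Crev$ for some $\rho$ and $B$ \citep{RR97}. For either class, define the risk
\[
R(\hat\Sigma)=\sup\ \max_{i,j}\ \frac{\E(\hat\Sigma_{ij}-\Sigma_{ij})^2}{\Sigma_{ii}\Sigma_{jj}+\Sigma_{ij}^2},
\]
the supremum being over the class. With this normalization, a Gaussian sample covariance matrix with $r$ degrees of freedom has risk $1/r$. Let $R_n(r)$ be the infimum of $R(\hat\Sigma)$ over estimators with budget $r$.

\section{Estimation on a budget}\label{sec:main}

\subsection{Minimax risk}

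Put $\alpha_0=\log(1/\rho)$ and
\begin{equation}\label{eq:m}
m=\frac{\log n}{2\alpha},\qquad
\alpha=\begin{cases}\alpha_0&\text{for }\Call,\\[3pt]
\displaystyle\int_0^{\alpha_0}\Big(1-\frac{\sinh^2v}{\sinh^2\alpha_0}\Big)^{-1/2}dv&\text{for }\Crev.\end{cases}
\end{equation}
We also write $m_0=\log n/(2\alpha_0)$, which is the lag at which $\rho^k$ falls to $n^{-1/2}$.

For $\kappa>0$, let $\mathcal Q_\kappa$ be the set of measurable $q:\R\to[0,1]$ with $\int q\le\kappa$, and put
\[
S_\kappa(h)=\sup_{q\in\mathcal Q_\kappa}\int h^2q .
\]
This is the largest energy that $h$ has on a set of length $\kappa$. Let $\mathcal H$ consist of the functions $h(x)=\int\psi(t)e^{2\pi \mathrm{i}xt}dt$ with $\psi\in C_c^\infty(-1,1)$ real and even. Define
\begin{equation}\label{eq:V}
V(\kappa)=\sup_{0\ne h\in\mathcal H}\frac{h(0)^2}{S_\kappa(h)} .
\end{equation}
Our main result is proved in Appendix~\ref{app:main}.

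\begin{theorem}\label{thm:main}
Consider either class $\Call$ or $\Crev$, and any of the models (S), (P) and (A). The dimension may depend on $n$ in any way, with $p\ge1$ in (S) and $p\ge2$ in (P) and (A). For every sequence of budgets $r=r_n\to\infty$,
\[
R_n(r)=(1+o(1))\,\frac mn\,V\Big(\frac{rm}{n}\Big)\qquad\text{as }n\to\infty.
\]
\end{theorem}

\begin{remark}
The lower bound uses only linear functions of finite-dimensional Gaussian vector autoregressions of order one.
\end{remark}

\begin{remark}
In the reversible class $\alpha>\alpha_0$, and $\alpha/\alpha_0\to\pi/2$ as $\rho\to1$. The gain arises because the autocovariances form a moment sequence, a property also exploited by \citet{BS23}. We use it through a conformal change of frequency. \citet{HT08} obtain the same factor $\pi/2$ from conformal maps in numerical quadrature.
\end{remark}

\subsection{The unavoidable increase in variance}

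The function $V$ has a dual description through lag windows. For a real even window $w$, write $W(x)=\int w(t)e^{2\pi \mathrm{i}xt}dt$ and, with $0/0=0$,
\[
N_\kappa(W)=\inf_{q\in\mathcal Q_\kappa}\int\frac{W^2}{q}.
\]
One should think of $q(x)$ as the fraction of the run on which frequency $x$ is examined. Suppose $W\in L^1\cap L^2$ is nonzero almost everywhere. Minimizing $W^2/q+\lambda^2q$ pointwise shows that the unique best choice is
\begin{equation}\label{eq:q}
q=\min\{1,|W|/\lambda\},\quad\text{with $\lambda>0$ such that }\int q=\kappa,
\end{equation}
and so $N_\kappa(W)=\int|W|\max\{|W|,\lambda\}$. Let $\mathcal W$ be the set of real even $w\in C_c^\infty(\R)$ that equal 1 on a neighborhood of $[-1,1]$. The next result is proved in Appendix~\ref{app:V}.

\begin{theorem}\label{thm:V}
For every $\kappa>0$, $V(\kappa)=\inf_{w\in\mathcal W}N_\kappa(W)$. The function $V$ is continuous and strictly decreasing, and
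\[
\max\Big\{\frac1\kappa,\ 2+\frac1{4\kappa}\Big\}\le V(\kappa)<2+\frac1\kappa .
\]
\end{theorem}

Together, the two theorems split the risk into a statistical term and a computational term.

\begin{corollary}
In the setting of Theorem~\ref{thm:main},
\[
(1-o(1))\Big(\frac{2m}{n}+\frac1{4r}\Big)\le R_n(r)\le(1+o(1))\Big(\frac{2m}n+\frac1r\Big).
\]
The minimax risk without a budget is $(2+o(1))m/n$, and budget $r$ attains it if and only if $r\log n/n\to\infty$. If $r\log n/n\to0$, then $R_n(r)=(1+o(1))/r$.
\end{corollary}

\begin{remark}
The rule \eqref{eq:q} is known from unbiased sparsification of a given vector or matrix \citep{FC03,B19,BCH25}, and $N_\kappa^{1/2}$ is a continuous version of the $k$-support norm \citep{AFS12}. The duality in Theorem~\ref{thm:V} is of the kind used in optimal design \citep{El52}.
\end{remark}

\subsection{Optimal estimators and computational time}\label{sec:est}

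We first define a change of frequency. For $\Call$, let $\Psi(\zeta)=\zeta$ and $\beta=\alpha_0$. For $\Crev$, let $\Psi$ be the conformal map from an annulus $\{e^{-\beta}<|\zeta|<1\}$ onto the unit disk slit along $[-\rho,\rho]$ that preserves the unit circle and fixes 1. This determines $\beta$. The map extends analytically across the outer circle and continuously to the inner one, and it commutes with conjugation \citep[see][]{N52}. In both cases write
\[
\Psi^{-1}(e^{\mathrm{i}\omega})=e^{\mathrm{i}u(\omega)},\qquad M=\frac{\log n}{2\beta},
\]
where $u$ is odd and real analytic, $u'>0$, and $u(\omega+2\pi)=u(\omega)+2\pi$. For real even $w\in C_c^\infty(\R)$, set
\begin{equation}\label{eq:K}
K_w(\omega)=u'(\omega)\sum_{k\in\mathbb Z}w(k/M)e^{\mathrm{i}ku(\omega)},\qquad
\hat K_w(k)=\frac1{2\pi}\int_{-\pi}^\pi K_w(\omega)e^{\mathrm{i}k\omega}d\omega .
\end{equation}
For $\Call$, $\hat K_w(k)=w(k/m)$ is an ordinary lag window.

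Now fix $w\in\mathcal W$ and $\kappa>0$, and take $\lambda$ from \eqref{eq:q}. Let $L$ be the least power of two that is at least $m^6$, and cut the run into $a=\lfloor n/L\rfloor$ batches of length $L$. For $-L/2<\nu\le L/2$, put $\omega_\nu=2\pi\nu/L$ and
\[
c_\nu=\sum_{|k|<L/2}\frac{\hat K_w(k)}{1-|k|/L}\,e^{\mathrm{i}k\omega_\nu},\qquad
q_\nu=\min\Big\{1,\frac{|c_\nu|}{\lambda m}\Big\},\qquad a_\nu=\lceil aq_\nu\rceil .
\]
Form the weighted batch sums
\[
Z_{l\nu}=L^{-1/2}\sum_{t=1}^L(\cos\omega_\nu t+\sin\omega_\nu t)(Y_{lL+t}-\bar Y_n),
\]
keeping frequency $\nu$ only in the first $a_\nu$ batches. The estimator is
\begin{equation}\label{eq:opt}
\hat\Sigma_{w,\kappa}=\sum_{\nu:\,c_\nu\ne0}\frac{c_\nu}{La_\nu}\sum_{l=0}^{a_\nu-1}Z_{l\nu}Z_{l\nu}^T .
\end{equation}

\begin{theorem}\label{thm:upper}
The sum \eqref{eq:opt} has $(\kappa+o(1))n/m$ terms, and so has this budget in all three models. Uniformly in $p$,
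\[
R(\hat\Sigma_{w,\kappa})\le\frac mn\{N_\kappa(W)+o(1)\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Given the weights, fast Fourier transforms produce all the $Z_{l\nu}$ in one pass with $O(np\log\log n)$ operations. Centering affects only $\nu=0$ and can be done at the end. The $r$ outer products then take $O(rp^2)$ operations.

A much simpler estimator achieves the bound $2m_0/n+1/r$ in models (P) and (A). Split $\{1,\dots,n\}$ into consecutive batches $I_l$ of length $b$, the last possibly shorter. Let $I_l^+$ be the set of times in $\{1,\dots,n\}$ within distance $d$ of $I_l$. The \emph{widened BM estimator} is the symmetric matrix with entries
\begin{equation}\label{eq:wide}
\tilde\Sigma_{ij}=\frac1n\sum_l\ \sum_{s\in I_l}(Y_s^{(i)}-\bar Y_n^{(i)})\sum_{t\in I_l^+}(Y_t^{(j)}-\bar Y_n^{(j)}),\qquad i\le j .
\end{equation}
It uses $\lceil n/b\rceil$ products per entry.

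\begin{proposition}\label{prop:wide}
If $d\ge m_0$ and $(b+d)/n\to0$, then $R(\tilde\Sigma)\le(1+o(1))(b+2d)/n$.
\end{proposition}

When $r\to\infty$ and $r\log n/n\to0$, take $b=\lceil n/r\rceil$ and $d=\lceil(b\log n)^{1/2}\rceil$. This attains the optimal risk $(1+o(1))/r$ for every $\rho$ and $B$ without knowledge of either.

\begin{remark}
Trigonometric weights have a history in simulation output analysis \citep{FG99}. The estimator \eqref{eq:wide} is related to the use of autocovariances of batch means \citep{G11} and to the ramped subsamples of \citet{LC22}.
\end{remark}

\section{Example: flat top estimators}\label{sec:example}

\citet{LF18} left open the choice of $b$ in \eqref{eq:wbm}; see also \citet{LVF22} and \citet{FK24}. Logarithmic bandwidths are familiar for flat top SV estimators \citep{PR95}. The following result, proved in Appendix~\ref{app:upper}, gives the best worst-case choice for \eqref{eq:wbm}.

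\begin{proposition}\label{prop:ft}
In either class, $\inf_bR(\hat\Sigma_w(b))=(5+o(1))m_0/n$, where the infimum is over even $b\le n/2$. The choice $b=2\lceil m_0\rceil$ attains this value.
\end{proposition}

Take this $b$ and the class $\Call$, so that $m=m_0$. The flat top SV estimator has risk $(8/3+o(1))m/n$ already for independent normal data, because the squares of its lag weights sum to about $4b/3$. The ratio of 5 to $8/3$ is the factor 1.875. The budgets $2a$ and $3a$ of \eqref{eq:wbm} correspond to $\kappa=1$ and $\kappa=3/2$. Table~\ref{tab} shows what these budgets can buy. With $2a$ products the ratio can be brought below $9/8$, and with $3a$ it can be brought below 1.

\begin{table}[h]
\centering
\begin{tabular}{l|ccc}
Budget & $2a$ & $3a$ & unlimited\\ \hline
Flat top weighted BM & $5$ & $5$ & \\
Flat top SV & & & $\ge8/3$\\
Widened BM & $\le3$ & $\le8/3$ & \\
Minimax value & in $[9/4,3)$ & in $[13/6,8/3)$ & $2$
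\end{tabular}
\caption{Asymptotic risk over $\Call$ in model (P), in units of $m/n$.}\label{tab}
\end{table}

\section{Discussion}\label{sec:discussion}

The three models lead to one answer for a common reason. In each of them, the information that an estimator can use about a small change $T$ in the covariance of the data is essentially bounded by the sum of the $r$ largest squared eigenvalues of $T$. The spectral gap confines statistically visible changes to an effective range of $m$ lags. Problem \eqref{eq:V} finds the change of this kind that moves $\Sigma$ most for the information it reveals.

The results have limits. They are asymptotic and worst-case, for stationary chains and estimators that see only $Y_1,\dots,Y_n$. The estimator \eqref{eq:opt} uses $\rho$, and its batch length was chosen for ease of proof. Like \eqref{eq:wbm}, the new estimators need not be positive semidefinite. We have not studied finite sample behavior, and we have no closed form for $V$.

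Models (P) and (A) count the operations on which one entry depends, so they do not preclude sharing operations among entries by fast matrix multiplication. Model (S) concerns linear summaries and is not a space bound for general streaming algorithms. Finally, when $p=1$ in (A), a single product can compute a difference of two squares. In that case our proofs place the risk between the expressions in Theorem~\ref{thm:main} for $2r$ and for $r$.

\appendix

\section{Proof of Theorem~\ref{thm:V}}\label{app:V}

\emph{Smoothing.} The function $W^2/q$ is jointly convex. Hence $N_\kappa$ is convex and homogeneous of degree two, and $N_\kappa^{1/2}$ is a seminorm. The choice $q=\min\{1,\kappa|W|/\|W\|_1\}$ gives $N_\kappa(W)\le\|W\|_2^2+\|W\|_1^2/\kappa$, so $N_\kappa$ is continuous on $L^1\cap L^2$.

Let $\mathcal W'$ be the set of inverse transforms $w$ of real even $W\in L^1\cap L^2$ such that $w=1$ on $[-1,1]$. Given $w\in\mathcal W'$, convolve $w(\cdot/(1+2\epsilon))$ with an even mollifier supported in $[-\epsilon,\epsilon]$. Then multiply by $\chi(\epsilon\,\cdot)$, where $\chi\in C_c^\infty$ is even and equals 1 on $[-2,2]$. For $\epsilon<1$ the result lies in $\mathcal W$, and its transform tends to $W$ in $L^1\cap L^2$ as $\epsilon\to0$. So $N_\kappa$ has the same infimum over $\mathcal W$ and $\mathcal W'$. Call it $V'(\kappa)$.

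\emph{Upper bound.} Let $D_c(x)=\sin(\pi cx)/(\pi x)$, the transform of the indicator of $[-c/2,c/2]$. Then $W=\kappa D_{1/\kappa}D_{2+1/\kappa}$ is the transform of a trapezoid in $\mathcal W'$. The function $q=\kappa^2D_{1/\kappa}^2$ lies in $\mathcal Q_\kappa$, and $\int W^2/q=2+1/\kappa$. This $q$ is below 1 almost everywhere and is not proportional to $|W|$, so it is not the minimizer \eqref{eq:q}. Hence $V'(\kappa)<2+1/\kappa$.

\emph{Duality.} Let $h$ be the transform of a finite, real, even measure on $[-1,1]$, and let $w\in\mathcal W'$. By Fubini's theorem $\int Wh=h(0)$. Cauchy--Schwarz gives $h(0)^2\le\int W^2/q\cdot\int h^2q$ whenever the first integral is finite, and therefore
\begin{equation}\label{eq:weak}
h(0)^2\le V'(\kappa)S_\kappa(h).
\end{equation}
In particular $V\le V'<\infty$.

For the converse, note that $\mathcal Q_\kappa$ is convex and weak-$*$ compact in $L^\infty$. For $h\in\mathcal H$, the integral $\int h^2q$ is convex in $h$, and linear and weak-$*$ continuous in $q$. The minimax theorem \citep{F53} gives
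\[
\frac1{V(\kappa)}=\inf_{h(0)=1}\max_{q\in\mathcal Q_\kappa}\int h^2q=\max_{q\in\mathcal Q_\kappa}\inf_{h(0)=1}\int h^2q .
\]
Take a maximizing $q$, which may be symmetrized to be even. Then $h(0)^2\le V(\kappa)\int h^2q$ on $\mathcal H$. By the Riesz representation theorem, there is a real even $G$ with $\int G^2q\le V(\kappa)$ and $h(0)=\int hGq$ for all $h\in\mathcal H$.

The function $W=Gq$ lies in $L^1\cap L^2$, and $N_\kappa(W)\le V(\kappa)$. Its inverse transform $w$ is even and continuous, and $\int\psi w=\int\psi$ for every even $\psi\in C_c^\infty(-1,1)$. So $w\in\mathcal W'$, and $V'=V$.

\emph{Lower bounds.} Taking $h\equiv1$ in \eqref{eq:weak} gives $V(\kappa)\ge1/\kappa$. Next take $h(x)=D_2(x)+t\cos2\pi x$ with $t>0$. Since $h^2\le t^2+(\pi x)^{-2}$,
\[
(h^2-t^2)_+\le h^2\Big(1-\frac{t^2}{t^2+(\pi x)^{-2}}\Big)=\frac{h^2}{1+\pi^2t^2x^2}.
\]
Expand $h^2$ and put $\gamma=e^{-4/t}$. The three resulting integrals are $2-t(1-\gamma)/2$, $t(1-\gamma)$ and $t(1+\gamma)/2$, which sum to $2+t$. Hence $S_\kappa(h)\le\kappa t^2+2+t$. As $h(0)=2+t$,
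\[
V(\kappa)\ge h(0)^2/S_\kappa(h)\ge2h(0)-S_\kappa(h)\ge2+t-\kappa t^2 .
\]
The choice $t=1/(2\kappa)$ gives $2+1/(4\kappa)$.

Finally, $S_\kappa(h)$ is concave and nondecreasing in $\kappa$, and hence so is $1/V$. Thus $V$ is continuous. Since $1/V$ tends to $1/2$ without reaching it, concavity makes it strictly increasing. \qed

\section{Preliminaries for Theorems~\ref{thm:main} and~\ref{thm:upper}}

Call a member of either class \emph{normalized} if $\theta=0$ and all $\Sigma_{ii}=1$. Then $|\Gamma_{ij}(k)|\le B^{1/2}\rho^{|k|}$. The risks of our estimators are unchanged by shifting and rescaling coordinates, so upper bounds need only be proved for normalized members. Constants $C$ may depend on $\rho$, $B$, $\kappa$ and the window, but not on $n$, $p$ or the chain.

\begin{lemma}\label{lem:alpha}
In both classes $\beta/u'(0)=\alpha$, and so $m=Mu'(0)$.
\end{lemma}

\begin{proof}
Only $\Crev$ needs an argument. On the slit disk consider
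\[
dU=\{(z^2-\rho^2)(1-\rho^2z^2)\}^{-1/2}dz,\qquad U(1)=0,
\]
with the root positive at $z=1$. On the unit circle $dU=\mathrm{i}\,d\omega/|1-\rho^2e^{2\mathrm{i}\omega}|$, and $dU$ is also purely imaginary along the slit. So $\re U$ is single valued and harmonic. It vanishes on the circle and equals $-I$ on the slit, where $I=\int_\rho^1dU$. By the maximum principle, $\re U=(I/\beta)\log|\Psi^{-1}|$.

Comparing normal derivatives at $z=1$ gives $(1-\rho^2)^{-1}=Iu'(0)/\beta$. The substitution $z=e^{-v}$ turns $(1-\rho^2)I$ into the integral in \eqref{eq:m}.
\end{proof}

\begin{lemma}\label{lem:K}
Let $w\in C_c^\infty(\R)$ be real and even.
\begin{enumerate}
\item[(i)] The function $m^{-1}K_w(2\pi x/m)$ tends to $W(x)$ locally uniformly, and its modulus is at most $C(1+|x|)^{-4}$ for $|x|\le m/2$. Also $\sum_k|k\hat K_w(k)|\le Cm^3$.
\item[(ii)] If $w\in\mathcal W$, then $|\sum_k\hat K_w(k)\Gamma_{ij}(k)-\Sigma_{ij}|\le Cn^{-1/2}$ for every normalized member of the class.
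\item[(iii)] If $w$ vanishes outside $[-1+\epsilon,1-\epsilon]$, there is a real signed measure $\mu$ with total variation $\|\mu\|\le Cn^{(1-\epsilon)/2}$ such that
\[
m^{-1}\hat K_w(k)=\int\re(z^k)\,d\mu(z),\qquad k\ge0 .
\]
It is supported on $\{|z|=\rho\}$ for $\Call$ and on $[-\rho,\rho]$ for $\Crev$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Poisson summation gives
\[
K_w(\omega)=Mu'(\omega)\sum_{l\in\mathbb Z}W\big(M\{u(\omega)/(2\pi)+l\}\big).
\]
For $|\omega|\le\pi$ we have $|\omega|/C\le|u(\omega)|\le\pi$. Since $W$ is a Schwartz function, the terms with $l\neq0$ sum to $O(M^{-4})$. The first two claims now follow from Lemma~\ref{lem:alpha}. By \eqref{eq:K}, $|K_w''|\le Cm^3$, and the last claim follows from Parseval's identity and Cauchy--Schwarz.

(ii) Let $f(z)=\sum_k\Gamma_{ij}(k)(z^k+z^{-k})/2$, so that $f(1)=\Sigma_{ij}$. This function is analytic for $\rho<|z|<1/\rho$. In the reversible case, the spectral theorem gives
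\[
f(z)=\int_{[-\rho,\rho]}\frac{1-x^2}{(1-xz)(1-x/z)}\,d\mu_{ij}(x),\qquad\|\mu_{ij}\|\le B^{1/2},
\]
which continues $f$ to the slit disk. In both cases $f\circ\Psi$ is analytic on $e^{-\beta}<|\zeta|\le1$ and is bounded on compact subsets, uniformly over the class.

Let $f_k$ be the Fourier coefficients of the even function $v\mapsto f(\Psi(e^{\mathrm{i}v}))$. Cauchy's estimate gives $|f_k|\le C_{\beta'}e^{-\beta'|k|}$ for each $\beta'<\beta$. Substituting $v=u(\omega)$,
\[
\sum_k\hat K_w(k)\Gamma_{ij}(k)=\frac1{2\pi}\int_{-\pi}^\pi K_w(\omega)f(e^{\mathrm{i}\omega})\,d\omega=\sum_kw(k/M)f_k ,
\]
while $\sum_kf_k=\Sigma_{ij}$. For some $\epsilon>0$ we have $w=1$ on $[-1-\epsilon,1+\epsilon]$. With $\beta'=\beta/(1+\epsilon)$, the difference is at most $Ce^{-\beta M}=Cn^{-1/2}$.

(iii) For $\Call$, write $z=\rho e^{\mathrm{i}v}$ and take
\[
d\mu=(2\pi m)^{-1}\sum_kw(k/m)\rho^{-|k|}e^{\mathrm{i}kv}\,dv.
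\]
Its total variation is at most $C\rho^{-(1-\epsilon)m}=Cn^{(1-\epsilon)/2}$. For $\Crev$, the substitution $v=u(\omega)$ gives
\[
\hat K_w(k)=\frac1{2\pi \mathrm{i}}\oint_{|\zeta|=1}\Big(\sum_lw(l/M)\zeta^l\Big)\Psi(\zeta)^k\,\frac{d\zeta}{\zeta}.
\]
Move the contour to $|\zeta|=e^{-\beta}$. There $\Psi$ takes values in $[-\rho,\rho]$, and the sum has modulus at most $CMe^{\beta(1-\epsilon)M}\le Cmn^{(1-\epsilon)/2}$. Take real parts, divide by $m$, and push the resulting measure forward by $\Psi$.
\end{proof}

Following \citet{SS93}, we treat the estimators as quadratic forms. For an $n\times n$ matrix $A$, let $\|A\|$ be its Frobenius norm, and put
\[
A[k]=\sum_tA_{t,t+k},\qquad \|A\|_\row^2=\sum_s\max_tA_{st}^2,\qquad \Delta(A)=\|\nabla A\|+\|\nabla A^T\| .
\]
Here $\nabla$ takes the first differences of each column, extended by zero to all of $\mathbb Z$.

\begin{lemma}\label{lem:quad}
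Let $\hat\Sigma_{ij}=\sum_{s,t}A_{st}(Y_s^{(i)}-\bar Y_n^{(i)})(Y_t^{(j)}-\bar Y_n^{(j)})$. For a normalized member of $\Call$, the root mean squared error of $\hat\Sigma_{ij}$ is at most
\[
\big\{(1+\Sigma_{ij}^2)\|A\|^2+C\|A\|\Delta(A)+C\|A\|_\row^2\big\}^{1/2}
+\Big|\sum_kA[k]\Gamma_{ij}(k)-\Sigma_{ij}\Big|+C\|A\|_\op .
\]
\end{lemma}

\begin{proof}
The operator $P^k-F$ has norm at most $\rho^k$ on $L^2$ and at most 2 on $L^1$ and $L^\infty$. By interpolation, it has norm at most $2\rho^{k/2}$ on $L^{4/3}$, $L^2$ and $L^4$.

Consider four coordinates of the process at times $t_1\le\dots\le t_4$, and let $k\ge(t_4-t_1)/3$ be the largest gap between consecutive times. By the Markov property and H\"older's inequality, the products before and after this gap have covariance at most $2B\rho^{k/2}$ in modulus. The fourth cumulant differs from this covariance by products of autocovariances, each with a factor that spans the gap. So the cumulant has modulus at most $C\rho^{(t_4-t_1)/6}$. In particular, with one time fixed, the moduli of the cumulants sum to at most $C$.

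Let $\Lambda_{ij}=\Cov(y^{(i)},y^{(j)})$, so that $\|\Lambda_{ij}\|_\op\le C$. Shifting a vector $v$ by $k$ places changes it by at most $|k|\|\nabla v\|$ in norm. Thus $\|\Lambda_{ij}v-\Sigma_{ij}v\|\le C\|\nabla v\|$. For $Q=(y^{(i)})^TAy^{(j)}$,
\[
\Var\, Q=\tr(A^T\Lambda_{ii}A\Lambda_{jj})+\tr(A\Lambda_{ji}A\Lambda_{ji})
+\sum A_{st}A_{s't'}\operatorname{cum}(Y_s^{(i)},Y_t^{(j)},Y_{s'}^{(i)},Y_{t'}^{(j)}).
\]
Up to $C\|A\|\Delta(A)$, the traces equal $\|A\|^2$ and $\Sigma_{ij}^2\tr(A^2)\le\Sigma_{ij}^2\|A\|^2$. In the last sum, bound each entry of $A$ by the largest modulus in its row and use $2xx'\le x^2+x'^2$. This gives $C\|A\|_\row^2$. Also $\E Q=\sum_kA[k]\Gamma_{ij}(k)$.

Centering changes $A$ by two matrices of rank at most one, each of norm at most $\|A\|_\op$. The cumulant bound gives $\E(v^Ty^{(i)})^4\le C$ for unit vectors $v$. So $\hat\Sigma_{ij}-Q$ has $L^2$ norm at most $C\|A\|_\op$.
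\end{proof}

\section{Proof of Theorem~\ref{thm:upper} and the propositions}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:K}(i),
\[
|c_\nu-K_w(\omega_\nu)|\le\frac2L\sum_k|k\hat K_w(k)|\le Cm^{-3}.
\]
Put $x_\nu=m\nu/L$. Then $|c_\nu|/m\le C(1+|x_\nu|)^{-4}$, and $c_\nu/m-W(x_\nu)\to0$ uniformly for bounded $x_\nu$. By dominated convergence,
\begin{equation}\label{eq:riemann}
\frac mL\sum_\nu\Phi(c_\nu/m)\to\int\Phi(W(x))\,dx
\end{equation}
for every continuous $\Phi$ with $\Phi(x)=O(|x|^{1/2})$ at zero. In particular, the number of terms is $\sum a_\nu=a\sum q_\nu+O(L)=(\kappa+o(1))n/m$.

The weight vectors $v_{l\nu}\in\R^n$ that define $Z_{l\nu}$ are orthonormal, and $\|\nabla v_{l\nu}\|^2\le C(\omega_\nu^2+L^{-1})$. The estimator has the form in Lemma~\ref{lem:quad} with
\[
A=\sum_\nu\gamma_\nu\sum_{l<a_\nu}v_{l\nu}v_{l\nu}^T,\qquad\gamma_\nu=\frac{c_\nu}{La_\nu}.
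\]
Using $a_\nu\ge aq_\nu$, $\omega_\nu=2\pi x_\nu/m$, the bound on $c_\nu$ and \eqref{eq:riemann}, we obtain
\begin{align*}
\|A\|^2&=\sum a_\nu\gamma_\nu^2\le\frac1{L^2a}\sum|c_\nu|\max\{|c_\nu|,\lambda m\}=\frac mn\{N_\kappa(W)+o(1)\},\\
\Delta(A)^2&\le C\sum a_\nu\gamma_\nu^2(\omega_\nu^2+L^{-1})\le\frac{C}{mn},\\
\|A\|_\op&=\max|\gamma_\nu|\le\frac{Cm}{n},\\
\|A\|_\row&\le\sum\frac{2|\gamma_\nu|}{L}(La_\nu)^{1/2}\le\frac{2}{(La)^{1/2}}\cdot\frac1L\sum\frac{|c_\nu|}{q_\nu^{1/2}}\le\frac{C}{n^{1/2}} .
\end{align*}
The last line is the triangle inequality for $\|\cdot\|_\row$, since frequency $\nu$ contributes entries of modulus at most $2|\gamma_\nu|/L$ to $La_\nu$ rows.

It remains to bound the bias. We have
\[
(\cos\omega s+\sin\omega s)(\cos\omega t+\sin\omega t)=\cos\omega(s-t)+\sin\omega(s+t).
\]
The sine terms cancel between $\nu$ and $-\nu$, and they vanish for $\nu=0$ and $\nu=L/2$. Hence
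\[
A[k]=(1-|k|/L)_+\,\frac1L\sum_\nu c_\nu\cos k\omega_\nu .
\]
This equals $\hat K_w(k)$ for $|k|<L/2$. For all other $k$, both $A[k]$ and $\hat K_w(k)$ are bounded by $C$. By Lemma~\ref{lem:K}(ii), the bias term in Lemma~\ref{lem:quad} is $O(n^{-1/2}+\rho^{L/2})=o((m/n)^{1/2})$. That lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wide}]
Here $A_{st}=1/n$ if $s\in I_l$ and $t\in I_l^+$ for some $l$, and $A_{st}=0$ otherwise. So $\|A\|^2\le(b+2d)/n$ and $\|A\|^2_\row=1/n$. Every row and column of $nA$ is the indicator of an interval of length at most $2(b+d)$. Thus $\Delta(A)^2\le8/n$ and $\|A\|_\op\le2(b+d)/n$.

Further, $A[k]=1-|k|/n$ for $|k|\le d$, and $0\le A[k]\le1$ for all $k$. The bias term is therefore $O(n^{-1}+\rho^d)=O(n^{-1/2})$. Apply Lemma~\ref{lem:quad}, noting that $b+2d\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ft}]
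For independent standard normal data, a diagonal entry of $\hat\Sigma_w(b)$ is distributed as $2U/(a-1)-(U+U')/(2a-1)$, where $U\sim\chi^2_{a-1}$ and $U'\sim\chi^2_a$ are independent. Its risk is
\[
\frac4{a-1}-\frac3{2a-1}\ge\frac{5b}{2n}.
\]
So a risk of order $\log n/n$ forces $b=O(\log n)$.

Next take a Gaussian AR(1) chain with coefficient $\rho$, which lies in $\Crev$. It satisfies $k\Var(\bar Y_k)=\Sigma-c(1-\rho^k)/k$ for a constant $c>0$. The bias of $\hat\Sigma_w(b)$ is then
\[
-2c\rho^{b/2}(1-\rho^{b/2})/b+O(1/n).
\]
So a risk of order $\log n/n$ also forces $b\ge(2-o(1))m_0$. This proves the lower bound.

For $b=2\lceil m_0\rceil$, apply Lemma~\ref{lem:quad} to the first $ab$ observations. Up to factors $1+O(b/n)$, $A_{st}$ equals $1/n$ within a half batch and $2/n$ between the two halves of a batch, and it is zero elsewhere. Hence $\|A\|^2\sim5b/(2n)$ and $A[k]=1+O(b/n)$ for $|k|\le b/2$. The other terms are bounded as in the previous proof.
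\end{proof}

\section{Information available on a budget}

Let $E_{ij}=e_ie_j^T+e_je_i^T$ for $i<j$, and let $E_{ii}=\sqrt2\,e_ie_i^T$. These $p\times p$ matrices satisfy $\|E_{ij}\|_\op\le\sqrt2$ and $\sum_{i\le j}E_{ij}^2=(p+1)I$. For a symmetric $n\times n$ matrix $T$, let $J(T)$ be the sum of its $r+1$ largest squared eigenvalues, or of all of them if $r\ge n$.

\begin{lemma}\label{lem:info}
Let $\tau_0>0$ satisfy $\eta:=\tau_0\|T\|_\op\le1/2$. Let $\hat\Sigma$ have budget $r$ in (S), or in (P) or (A) with $p\ge2$. Then there is a pair $i\le j$ with the following property. Write $\delta=\hat\Sigma_{ij}$, and let $\E_\tau$ refer to $y\sim N(0,I+\tau E_{ij}\otimes T)$. If $\E_\tau\delta^2$ is bounded on $[0,\tau_0]$, then
\[
|\E_{\tau_0}\delta-\E_0\delta|\le\frac{\{\tau_0^2J(T)+(r+1)\eta^4\}^{1/2}}{1-\sqrt2\,\eta}\ \sup_{0\le\tau\le\tau_0}(\Var_\tau\delta)^{1/2}.
\]
\end{lemma}

\begin{proof}
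In a Gaussian family $N(0,I+\tau G)$, write the observation as $(I+\tau G)^{1/2}\xi$ with $\xi$ standard normal. The score is
\[
\dot\ell=\tfrac12(\xi^TD\xi-\tr D),\qquad D=(I+\tau G)^{-1}G,
\]
and its variance is $\|D\|^2/2$. By Fubini's theorem,
\begin{equation}\label{eq:score}
\E_{\tau_0}\delta-\E_0\delta=\int_0^{\tau_0}\Cov_\tau(\delta,\dot\ell)\,d\tau .
\end{equation}

\emph{Model (S).} The estimator is a function of $U^Ty$, where $U$ has at most $rp$ orthonormal columns. This vector belongs to the Gaussian family with $G=U^T(E_{ij}\otimes T)U$. The variance of its score is at most $(1-\sqrt2\eta)^{-2}\|(E_{ij}\otimes T)U\|^2/2$. Averaging over the $p(p+1)/2$ pairs gives
\[
\frac{2}{p(p+1)}\sum_{i\le j}\tfrac12\|(E_{ij}\otimes T)U\|^2=\frac1p\|(I\otimes T)U\|^2\le J(T).
\]
Choose a pair that does not exceed the average, and apply Cauchy--Schwarz in \eqref{eq:score}.

\emph{Model (A).} Take $(i,j)=(1,2)$ and $G=E_{12}\otimes T$. We simulate the program by linear queries, in the manner of the substitution method \citep{BCS97}. At each charged operation, reveal the value of one register: one factor of a product, the denominator of a quotient, the argument of a function, or the register being tested. By induction, the revealed values determine the path through the program, and every register is an affine function of $y$ whose coefficients are Borel functions of the values revealed so far. Finally, reveal the output. Then $\delta$ is measurable with respect to the $\sigma$-field $\mathcal G$ generated by at most $r+1$ adaptively chosen linear functionals of $y$.

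Fix $\tau$ and apply Gram--Schmidt to these functionals, viewed as functionals of $\xi$. By induction on the number of queries, there is a $\mathcal G$-measurable orthogonal projection $\Pi$ of rank at most $r+1$ such that $\Pi\xi$ is $\mathcal G$-measurable and, given $\mathcal G$, $\Pi^\perp\xi$ is standard normal on the range of $\Pi^\perp=I-\Pi$. The parts of $\dot\ell$ that are linear and quadratic in $\Pi^\perp\xi$ are conditionally uncorrelated. So $\Var(\dot\ell\mid\mathcal G)\ge\|\Pi^\perp D\Pi^\perp\|^2/2$, and
\[
\Var\{\E(\dot\ell\mid\mathcal G)\}\le\tfrac12\E\big(\|D\|^2-\|\Pi^\perp D\Pi^\perp\|^2\big).
\]
By Cauchy interlacing, the difference on the right is at most the sum of squares of the $r+1$ largest positive and the $r+1$ most negative eigenvalues of $D$. If $\sigma_k$ are the eigenvalues of $T$, the nonzero eigenvalues of $D$ are among the numbers $\pm\sigma_k/(1\pm\tau\sigma_k)$. Hence $\Var\{\E(\dot\ell\mid\mathcal G)\}\le(1-\eta)^{-2}J(T)$. Since $\Cov_\tau(\delta,\dot\ell)=\Cov_\tau\{\delta,\E(\dot\ell\mid\mathcal G)\}$, the claim follows from \eqref{eq:score}.

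\emph{Model (P).} Take $(i,j)=(1,2)$. In an eigenbasis of $T$, the pair $(y^{(1)},y^{(2)})$ consists under $\tau_0$ of $n$ independent standard bivariate normal pairs with correlations $\tau_0\sigma_k$. By Mehler's formula, its likelihood ratio with respect to $\tau=0$ is
\[
\mathcal L=\sum_{\mathbf k\in\{0,1,\dots\}^n}\ \prod_{s=1}^n(\tau_0\sigma_s)^{k_s}\ \mathrm{He}_{\mathbf k}(y^{(1)})\,\mathrm{He}_{\mathbf k}(y^{(2)}),
\]
where $\mathrm{He}_{\mathbf k}$ are the orthonormal Hermite polynomials in that basis.

Regard square integrable functions of $(y^{(1)},y^{(2)})$ as Hilbert--Schmidt kernels on Gaussian $L^2$. The singular values of $\mathcal L-1$ are the numbers $\tau_0|\sigma_k|$, together with others that are at most $\eta^2$. The squares of the $r+1$ largest therefore sum to at most $\tau_0^2J(T)+(r+1)\eta^4$.

The kernel $\delta-\E_0\delta$ has rank at most $r+1$, because almost all of its sections lie in the square integrable part of the span of $1,\phi_1,\dots,\phi_r$. Its Hilbert--Schmidt norm is $(\Var_0\delta)^{1/2}$. Now
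\[
\E_{\tau_0}\delta-\E_0\delta=\E_0\{(\delta-\E_0\delta)(\mathcal L-1)\}.
\]
Project $\mathcal L-1$ on the range of $\delta-\E_0\delta$ and apply Cauchy--Schwarz to finish.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

By passing to subsequences, we may assume that $rm/n\to\kappa\in[0,\infty]$. Put $V(\infty)=2$. By Theorem~\ref{thm:V}, it suffices to show that $(n/m)R_n(r)\to V(\kappa)$ if $\kappa>0$, and that $rR_n(r)\to1$ if $\kappa=0$.

\subsection*{Upper bound}

If $\kappa>0$, apply Theorem~\ref{thm:upper} with any $\kappa'<\kappa$. The estimator eventually has budget $r$. Minimizing over $w$ gives $\limsup(n/m)R_n(r)\le V(\kappa')$, and we let $\kappa'\uparrow\kappa$.

If $\kappa=0$, fix $\kappa'>0$. Choose $n'\to\infty$ so that $rm'/n'\to\kappa'$, where $m'=\log n'/(2\alpha)$. Eventually $n'\le n$. Using only the first $n'$ observations and the case just proved,
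\[
\limsup rR_n(r)\le\kappa'V(\kappa')\le1+2\kappa'.
\]
Now let $\kappa'\downarrow0$.

\subsection*{Lower bound for $\kappa>0$}

Every estimator has budget $n$ in (S). So if $\kappa=\infty$ we may work in (S) with $r=n$, and in all cases we may assume $r\le n$. Put $S_\infty(h)=\int h^2$. By Plancherel's theorem, \eqref{eq:V} also holds for $\kappa=\infty$.

Fix $h\in\mathcal H$ with $h(0)=1$, and suppose it is the transform of $\psi$ supported in $[-1+\epsilon,1-\epsilon]$. Let $H=K_\psi/m$, and let $T$ be the Toeplitz matrix with entries $\hat K_\psi(s-t)/m$. Lemma~\ref{lem:K}(i) gives $\|T\|_\op\le C$ and $H(0)\to1$.

\emph{Step 1: the eigenvalues.} Take at most $r+1$ orthonormal vectors $v_k\in\R^n$, and put
\[
q(x)=\frac1n\sum_k\Big|\sum_tv_k(t)e^{2\pi \mathrm{i}xt/m}\Big|^2,\qquad|x|\le m/2.
\]
Bessel's inequality gives $q\le1$, and Parseval's identity gives $\int q\le(r+1)m/n$. Since $T$ is a finite section of the convolution operator with symbol $H$,
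\[
\sum_k\|Tv_k\|^2\le\frac nm\int_{-m/2}^{m/2}H(2\pi x/m)^2q(x)\,dx .
\]
By Lemma~\ref{lem:K}(i), $H(2\pi x/m)^2$, restricted to this interval, tends to $h^2$ in $L^1(\R)$. Also $h$ is bounded, so $S_\kappa(h)$ is continuous in $\kappa$. Therefore
\begin{equation}\label{eq:J}
J(T)\le\frac nm\{S_\kappa(h)+o(1)\}.
\end{equation}

\emph{Step 2: the chains.} Take $\mu$ from Lemma~\ref{lem:K}(iii), applied to $\psi$. Summing over lags gives $H(0)=\int\re\{(1+z)/(1-z)\}\,d\mu$. Apply Carath\'eodory's theorem to the positive and negative parts of $\mu$. This replaces $\mu$ by a finitely supported measure on the same set, with no larger total variation, and with the same integrals of $\re\{(1+z)/(1-z)\}$ and of $\re(z^k)$ for $0\le k<n$. Write $\mu_z$ for its masses. Put
\[
\tau_0=n^{-1/2+\epsilon/4},\qquad\text{so that }\tau_0\|\mu\|\to0 .
\]

For each atom $z$, let
\[
U_t^z=zU_{t-1}^z+(1-|z|^2)^{1/2}\varepsilon_t^z
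\]
be a stationary process in $\mathbb C^p$. The real and imaginary parts of all the $\varepsilon_t^z$ are independent $N_p(0,I)$ vectors. Let $\varepsilon_t$ be further independent $N_p(0,I)$ vectors. Then $X_t=(\varepsilon_t,(U_t^z)_z)$ is a Harris ergodic Gaussian autoregression. The canonical correlations of $X_0$ and $X_1$ are at most $\rho$. By Mehler's formula, its kernel has norm at most $\rho$ on mean zero functions. It is reversible when all the atoms are real.

For a pair $i\le j$ and $0\le\tau\le\tau_0$, set
\[
Y_t=\varepsilon_t+\sum_z\big(2\tau_0|\mu_z|I+\tau\mu_zE_{ij}\big)^{1/2}\re U_t^z .
\]
The matrices under the root are positive semidefinite. The lag $k$ autocovariance of $\re U^z_t$ is $\re(z^{|k|})I$, and so
\[
\Cov(y)=I\otimes(I+T_0)+\tau E_{ij}\otimes T,\qquad
\Sigma=(1+\epsilon_n)I+\tau H(0)E_{ij}.
\]
Here $T_0$ is positive semidefinite, $\epsilon_n=O(\tau_0\|\mu\|)\to0$, and neither depends on $\tau$, $i$ or $j$. Each coordinate of $Y_t$ is normal with variance $1+o(1)$. Since $B>3$, all these processes belong to the class for large $n$.

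\emph{Step 3: the risk.} Let $\hat\Sigma$ have budget $r$ and finite risk $R$. Write $y=\{I\otimes(I+T_0)^{1/2}\}\tilde y$. This map is linear and acts on each series separately, so $\hat\Sigma$ has the same budget as a function of $\tilde y$. We have
\[
\Cov(\tilde y)=I+\tau E_{ij}\otimes\tilde T,\qquad \tilde T=(I+T_0)^{-1/2}T(I+T_0)^{-1/2},
\]
and each singular value of $\tilde T$ is at most the corresponding one of $T$.

Apply Lemma~\ref{lem:info} to $\tilde T$, and use the pair $(i,j)$ that it provides. Let $c=1$ if $i<j$, and $c=\sqrt2$ if $i=j$. Along the family, $\Sigma_{ii}\Sigma_{jj}+\Sigma_{ij}^2=c^2(1+o(1))$. So the bias and the standard deviation of $\hat\Sigma_{ij}$ are both at most $(1+o(1))cR^{1/2}$ in modulus. As $\tau$ goes from 0 to $\tau_0$, $\Sigma_{ij}$ changes by $c\tau_0H(0)$. Since $\eta\le C\tau_0$, the lemma gives
\begin{equation}\label{eq:final}
H(0)\le(1+o(1))R^{1/2}\Big[\frac2{\tau_0}+\{J(T)+C(r+1)\tau_0^2\}^{1/2}\Big],
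\end{equation}
where the $o(1)$ does not depend on the estimator.

Both $\tau_0^{-2}$ and $(r+1)\tau_0^2$ are $o(n/m)$. With \eqref{eq:J}, this yields
\[
\liminf\frac nmR_n(r)\ge\frac1{S_\kappa(h)} .
\]
The supremum of the right side over $h$ is $V(\kappa)$.

\subsection*{Lower bound for $\kappa=0$}

Let the $Y_t$ be independent $N_p(0,I+\tau E_{ij})$ vectors with $0\le\tau\le\tau_0=r^{-1/3}$. For large $r$ these processes lie in $\Crev$. Step 3 applies with $T=I$, $T_0=0$ and $H(0)=1$. Since $J(T)\le r+1$ and $\tau_0^{-2}=o(r)$, inequality \eqref{eq:final} gives $\liminf rR_n(r)\ge1$. \qed

\end{document}
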